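# Affine Dual Solutions in Multiobjective Linear Programming: Superpolynomial Lower Bounds with Two Pareto Optimal Extreme Points

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual simplex method for multiobjective linear programming returns an optimal dual solution that is piecewise affine in the weights. We bound the number of pieces that any such solution needs. For every large $k$ there is an assignment problem with $k$ objectives, 0–1 costs and order at most $k^2$ that has only two Pareto optimal assignments but needs $2^{\Omega(k^{2/3})}$ pieces. For general linear programs with two efficient extreme points, the worst case is $2^{\Theta(k)}$. For fixed $k\ge2$ and $N$ efficient extreme points, it is $\Theta(N^{\lfloor k/2\rfloor})$. The first two bounds apply to methods that supply a dual solution for every weight. The third also holds if weights are discarded by convexity.

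**Keywords** Multiobjective linear programming · Primal-dual simplex algorithm · Weight space decomposition · Lower bounds

## 1 Introduction

Many algorithms for multiobjective linear programs (MOLP) decompose the space of weights into regions and solve the weighted sum problem on each region. The primal-dual simplex algorithm of Ehrgott, Puerto and Rodríguez-Chía [1], designed for network problems such as the assignment problem, is of this kind. It certifies each region by a dual solution that is an affine function of the weights. Its authors note that the number of branches may be exponential. They regard this as unavoidable because the number $N$ of efficient extreme points may be exponential too.

Examples with large $N$ go back to Murty [2], Carstensen [3] and Ruhe [4]; see [5] for recent upper bounds. They say nothing about problems with few efficient extreme points. For a fixed number $k$ of objectives, such problems can be solved by output-sensitive methods that work in objective space [6, 7].

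Another known source of large decompositions is degeneracy. Nemesch et al. [8, Lemma 10] show that a linear program with one parameter can need arbitrarily many bases although its value function is constant. Likewise, unimodularity forces exponentially many bases for a transportation problem with parametric supplies and demands; see the triangulations of products of simplices in [9]. These are bounds for bases only. In the first example a single affine solution suffices, and the dual solutions in [1] need not be basic.

Arbitrary affine solutions have been studied in robust optimization. They suffice when the parameters range over a simplex, but not in general [10]. They can fail even for difference constraints [11]. Exponential lower bounds are known for piecewise *constant* policies [12]. We are not aware of a lower bound for piecewise affine dual solutions of an MOLP that exceeds the trivial bound $N$ by a superpolynomial factor.

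In this paper we study the least number $\kappa$ of affine maps such that, for every weight, one of them is an optimal dual solution. This number limits every implementation of the algorithm in [1] that certifies all weights, whatever its initial solution and tie breaking. We prove three results.

1. For $N\ge2$ and $k\ge102(N-1)$, there is an assignment problem with 0–1 costs, order at most $k^2$ and exactly $N$ Pareto optimal assignments for which
$$\log_2\kappa\ \ge\ (N-1)^{1/3}k^{2/3}/66 .$$
2. Among all MOLP with $N=2$, the largest value of $\kappa$ is $2^{\Theta(k)}$. On a totally unimodular example, certifying only a fraction $\rho$ of the optimal value takes $2^{\Theta(\rho k)}$ maps, up to factors polynomial in $k$.
3. For fixed $k\geq2$, the largest value of $\kappa$ is $\Theta(N^{\lfloor k/2\rfloor})$, and assignment problems of order $O(N)$ attain it. This lower bound also holds under the optional rule of [1] that discards convex hulls of solved regions. The first two do not.

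No complexity assumption is used. The first two results rest on a counting argument on the faces of the weight space, which we give in Lemma 3.1.

## 2 Multiobjective Linear Programming and Dual Covers

We consider the problem
$$\text{(MOLP)}\qquad \min\ C^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$
where $C$ has $k\ge2$ columns. We assume that the feasible set $X$ is nonempty and that each objective is bounded below on $X$. A vector $y$ *dominates* $y'$ if $y\le y'$ and $y\neq y'$. We write $[q]=\{1,\dots,q\}$.

For a weight $\lambda\in\mathbb R^k_+$, the weighted sum problem and its dual are
$$\mathrm P(\lambda):\ \min\{(C\lambda)^Tx:x\in X\},\qquad \mathrm D(\lambda):\ \max\{b^Tu:A^Tu\le C\lambda\}.$$
Their common value is
$$h(\lambda)=\min_{i\in[N]}\lambda^Ty^i,$$
where $y^1,\dots,y^N$ are the *efficient extreme points*, that is, the vertices of $C^TX+\mathbb R^k_+$.

Let $\Lambda=\{\lambda\ge0:\sum_i\lambda_i=1\}$ and let $\Lambda^0$ be its relative interior. The *cell* of $y^i$ is $\{\lambda\in\Lambda:\lambda^Ty^i=h(\lambda)\}$. It is a polytope of dimension $k-1$.

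An affine map on $\Lambda$ has the form $\lambda\mapsto U\lambda$ for a matrix $U$. Such matrices are the dual variables of Isermann's theory [13]. Put
$$R(U)=\{\lambda\in\mathbb R^k_+:U\lambda\text{ is optimal for }\mathrm D(\lambda)\}.$$
This set is closed and invariant under positive scaling, so weights need not be normalized.

**Definition 2.1** A *dual cover* is a finite set $\mathcal U$ of matrices with $\bigcup_{U\in\mathcal U}R(U)=\mathbb R^k_+$. The least cardinality of a dual cover is denoted by $\kappa$.

The regions may overlap, and no continuity between them is required. Appending zero objectives does not change $N$ or the Pareto optimal solutions, and it does not decrease $\kappa$.

**Lemma 2.1** *Suppose that Algorithm 3.1 of [1] is applied to $\Lambda$ or $\Lambda^0$, that it terminates, and that it abandons a region only when the restricted primal problem has value zero. Then its branching tree has at least $\kappa$ leaves.*

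*Proof* By [1, Lemma 3.1], the dual feasible solution at a leaf is affine in $\lambda$. By complementary slackness it is optimal on the region of that leaf. The regions cover $\Lambda^0$ and the sets $R(U)$ are closed, so these maps form a dual cover. □

The same bound holds for any method that lists an optimal basis for every weight, since a basis defines an affine dual solution.

We next record the bounds that follow from standard triangulations. We use the following consequence of the upper bound theorem of Billera and Ehrenborg [14]: for fixed $k$, a $k$-polytope with $M$ facets has $O(M^{\lfloor k/2\rfloor})$ complete flags of faces.

**Theorem 2.1** *We have $N\le\kappa\le N^{k-1}$. For fixed $k$, we also have $\kappa=O(N^{\lfloor k/2\rfloor})$.*

*Proof* In a dual cover, some $R(U)$ meets the cell of $y^i$ in a set of positive volume. This forces $U^Tb=y^i$. Hence $\kappa\ge N$.

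Consider a $(k-1)$-simplex contained in a cell. Choose optimal dual solutions at its vertices and interpolate. The result is feasible on the simplex, and it is optimal because $h$ is linear there. It therefore suffices to cover the cells by such simplices.

A cell is defined by $k+N-1$ inequalities. A face of dimension $j$ thus has at most $j+N$ facets, and at most $N$ of these miss a given vertex of the face. Coning from that vertex shows, by induction on $j\geq1$, that $N^{j-1}$ simplices cover the face. Summing over the cells gives $\kappa\le N^{k-1}$.

Finally, choose $z_0<\min_\Lambda h$. The $k$-polytope $\{(\lambda,z):\lambda\in\Lambda,\ z_0\le z\le h(\lambda)\}$ has $N+k+1$ facets. The barycentric subdivisions of its upper facets project to triangulations of the cells. Their simplices correspond to distinct complete flags. □

If the MOLP is nondegenerate, one basis serves each cell and $\kappa=N$. The examples below are therefore degenerate, as are the network problems for which the algorithm of [1] was designed.

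## 3 Lower Bound for the Multiobjective Assignment Problem

The idea is as follows. If a dual quantity is bounded in absolute value by a weight $\beta_j$, it must vanish when $\beta_j=0$. An affine formula for it is then either a multiple of $\beta_j$, or it involves other weights. Formulas of the first kind cannot react to the other weights. Formulas of the second kind are valid on few faces of the weight space.

We first make the last statement precise. Let $W=W_0\times\mathbb R^q$, where $W_0$ is a finite-dimensional real vector space, and write its elements as $(\xi,\beta)$. For $T\subseteq[q]$, put
$$W_T=\{(\xi,\beta)\in W:\beta_j=0\text{ for all }j\notin T\}.$$
Let $L=(L_1,\dots,L_q)$ be a tuple of linear maps from $W$ to real vector spaces.

We say that $L$ *fits* $T$ if $L_j$ vanishes on $W_T$ for every $j\notin T$. In this case, an index $j\in T$ is *coupled* if $L_j$ does not vanish on $W_{T\setminus\{j\}}$. If $j\in T$ is not coupled, then
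$$L_j(\xi,\beta)=\beta_jL_j(0,e_j)\qquad\text{on }W_T.\tag{1}$$

**Lemma 3.1** *Let $0\le t\le\sigma\le q$. There are at most $\binom q{\sigma-t}$ sets $T$ of size $\sigma$ such that $L$ fits $T$ with at least $2t$ coupled indices.*

*Proof* Define a digraph on $\{0\}\cup[q]$ that depends only on $L$. It has an arc $(0,j)$ if $L_j$ does not vanish on $W_\emptyset$. For distinct $i,j\in[q]$, it has an arc $(i,j)$ if $L_j(0,e_i)\ne0$.

If $L$ fits $T$, no arc leaves $\{0\}\cup T$. Each coupled index $j$ is the head of an arc $(\omega(j),j)$ with $\omega(j)\in\{0\}\cup(T\setminus\{j\})$. Fix such a map $\omega$.

The cycles of $\omega$ are disjoint and have length at least two. Omitting one index from each cycle leaves at least $t$ coupled indices. Let $D$ consist of $t$ of them. Since $D$ contains no cycle, iterating $\omega$ from any $j\in D$ leads to $\{0\}\cup(T\setminus D)$.

It follows that $T$ is exactly the set of indices in $[q]$ that are reachable from $\{0\}\cup(T\setminus D)$. Thus $T$ is determined by the set $T\setminus D$, which has size $\sigma-t$. □

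We combine this lemma with the inequality
$$\binom q\sigma\Big/\binom q{\sigma-t}=\prod_{i=0}^{t-1}\frac{q-\sigma+i+1}{\sigma-i}\ge2^t\qquad(q\ge3\sigma).\tag{2}$$

Our assignment problems come from shortest path problems by the usual transformation. Let $G$ be a digraph without loops or parallel arcs, with cost vectors $c_{vw}\ge0$ on its arcs. It has an origin $o$ without incoming arcs and a destination $d$ without outgoing arcs. All other nodes are called *inner*. Assume that every directed cycle has a nonzero cost vector, and that the cost of some $o$–$d$ path dominates $M\mathbf 1$.

The problem $\mathrm{AP}(G)$ has a row for every node $v\ne d$ and a column for every node $w\ne o$. The pair $(v,w)$ costs $c_{vw}$ if it is an arc, $0$ if $v=w$, and $M\mathbf 1$ otherwise. We use the standard linear programming formulation, with dual variables $\varphi_v$ for rows and $\psi_w$ for columns. The *order* of the problem is its number of rows. We identify an $o$–$d$ path with the assignment that follows the path and fixes all other nodes.

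**Lemma 3.2**

*(i) Every assignment that is not a path is dominated by a path. In particular, $h(\lambda)$ is the length of a shortest $o$–$d$ path.*

*(ii) Suppose that, for the weight $\lambda$, each inner node is avoided by some shortest path. Given an optimal dual solution, put $\pi(o)=0$ and $\pi(w)=\varphi_o+\psi_w$ for $w\neq o$. Then*
$$\pi(d)=h(\lambda),\qquad \pi(w)-\pi(v)\le\lambda^Tc_{vw}\quad\text{for every arc }(v,w).\tag{3}$$

*Proof* An assignment that uses a pair of cost $M\mathbf 1$ outside $G$ is dominated by assumption. Any other assignment consists of a path, cycles and fixed nodes. Replacing the cycles by fixed nodes proves (i).

In (ii), each inner node $v$ is fixed by some optimal assignment. Complementary slackness gives $\varphi_v+\psi_v=0$. Hence the dual objective equals $\pi(d)$, and $\pi(w)-\pi(v)=\varphi_v+\psi_w\le\lambda^Tc_{vw}$ on every arc. □

Note that $\pi$ is a fixed linear function of the dual solution.

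We now construct the network. Let $g\ge1$, and let $p+1\ge2$ be a power of two. Put
$$\tau=gp,\qquad\sigma=\lceil32\tau\sqrt p\,\rceil,\qquad q=3\sigma .$$
Take the Sylvester–Hadamard matrix of order $p+1$, indexed by $0,\dots,p$, whose row and column $0$ consist of ones. Let $S_r\subseteq[p]$ be the set of positions of $-1$ in row $r$, so that $S_0=\emptyset$. Let $H$ be the $p\times p$ incidence matrix of $S_1,\dots,S_p$. Subtracting row $0$ from the other rows shows that
$$|\det H|=2^{-p}(p+1)^{(p+1)/2}\ge(\sqrt p/2)^p.\tag{4}$$

There are $k_0=g(p+1)+q+1$ objectives. Their weights are denoted by $\alpha_{ai}$ for $a\in[g]$ and $0\le i\le p$, by $\beta_j$ for $j\in[q]$, and by $\gamma$. We write
$$\alpha_a(S)=\sum_{i\in S}\alpha_{ai},\qquad\bar\alpha_a=\sum_{i=0}^p\alpha_{ai},\qquad\bar\beta=\sum_{j=1}^q\beta_j .$$

The nodes are $o$, $d$, and $m_{ar}$ for $a\in[g]$ and $0\le r\le p$. In addition, for each $(a,r)\in[g]\times[p]$ there is a *chain*
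$$m_{a0}=z_{ar0},\ z_{ar1},\ \dots,\ z_{arq}=m_{ar},$$
whose $q-1$ intermediate nodes are new. Table 1 lists the arcs, specifying each cost vector by its weighted cost. We take $M=1$, so all costs are 0 or 1. The order of $\mathrm{AP}(G)$ is $1+g+\tau q$.

**Table 1** Arcs of $G$, for $a\in[g]$, $r\in[p]$ and $j\in[q]$

| Arc | Weighted cost |
|---|---|
| $(o,d)$ | $\bar\beta$ |
| $(o,m_{a0})$ | $0$ |
| $(m_{a0},d)$ | $\bar\alpha_a$ |
| $(o,m_{ar})$ | $\alpha_a(S_r)+\gamma$ |
| $(m_{ar},d)$ | $\bar\alpha_a-\alpha_a(S_r)$ |
| $(z_{ar,j-1},z_{arj})$ and its reverse | $\beta_j$ |

**Lemma 3.3** *The problem $\mathrm{AP}(G)$ has exactly $g+1$ Pareto optimal assignments, and $N=g+1$.*

*Proof* Directed cycles use chain arcs and so have nonzero cost. The arc $(o,d)$ dominates $\mathbf 1$. Hence Lemma 3.2 applies.

Consider the paths $(o,d)$ and $(o,m_{a0},d)$ for $a\in[g]$. Their cost vectors are nonzero and have disjoint supports. For $r\ge1$, the path $(o,m_{ar},d)$ has weighted cost $\bar\alpha_a+\gamma$ and is dominated. Every remaining path traverses a whole chain. It also pays $\gamma$ on its first arc or some $\alpha_{a0}$ on its last arc, so it is dominated by $(o,d)$.

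Each of the $g+1$ listed paths is the unique optimum when the weights on its support are small and positive and all other weights equal one. □

Let $W$ be the subspace of weights with $\gamma=0$ and $\bar\alpha_a=\bar\beta$ for all $a$. As coordinates on $W$ we use $\beta\in\mathbb R^q$ and
$$\xi=(\alpha_{ai})_{a\in[g],\,i\in[p]}\in\mathbb R^\tau .$$
For $T\subseteq[q]$ with $|T|=\sigma$, define
$$\Gamma_T=\{\lambda\in W_T:\lambda\ge0,\ 1\le\beta_j\le2\text{ for all }j\in T\}.$$
This is a full-dimensional polytope in $W_T$. Volumes below are taken in $W_T$.

Given a matrix $U$, compute $\pi$ from $U\lambda$ as in Lemma 3.2. Define linear maps $L^U_j:W\to\mathbb R^\tau$ by
$$L_j^U(\lambda)=\big(\pi(z_{arj})-\pi(z_{ar,j-1})\big)_{a\in[g],\,r\in[p]}.$$

**Lemma 3.4** *Suppose that $R(U)\cap\Gamma_T$ has positive volume. Then $L^U$ fits $T$. If, in addition, fewer than $2\tau$ indices are coupled, then*
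$$\operatorname{vol}(R(U)\cap\Gamma_T)\le2^{-\tau}\operatorname{vol}(\Gamma_T).$$

*Proof* Let $\lambda\in R(U)\cap\Gamma_T$. The arc $(o,d)$ is a shortest path and avoids all inner nodes, so (3) holds with $h(\lambda)=\bar\beta$. The inequalities for $(o,m_{ar})$ and $(m_{ar},d)$ force
$$\pi(m_{ar})=\alpha_a(S_r),\qquad 0\le r\le p.$$
Let $J$ be the block diagonal matrix with $g$ blocks equal to $H$. The chain arcs then give
$$\|L_j^U(\lambda)\|_\infty\le\beta_j\quad(j\in[q]),\qquad\sum_{j=1}^qL_j^U(\lambda)=J\xi .\tag{5}$$
For $j\notin T$, the linear map $L^U_j$ thus vanishes on a subset of $W_T$ of positive volume, and hence on $W_T$. So $L^U$ fits $T$.

Let $E$ be the set of coupled indices and suppose that $|E|<2\tau$. By (1) and (5), every $\lambda\in R(U)\cap\Gamma_T$ satisfies
$$\Big\|J\xi-\sum_{j\in T\setminus E}\beta_jL^U_j(0,e_j)\Big\|_\infty\le\sum_{j\in E}\beta_j\le4\tau .$$
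For fixed $\beta$, the vector $J\xi$ is therefore confined to a cube of side $8\tau$. By (4), the corresponding vectors $\xi$ form a set of volume at most
$$(8\tau)^\tau/|\det J|\le(16\tau/\sqrt p)^\tau .$$
For the same $\beta$, the slice of $\Gamma_T$ is a product of $g$ simplices. Its volume is
$$(\bar\beta^{\,p}/p!)^g\ge(\sigma/p)^\tau .$$
The ratio of the two volumes is at most $(16\tau\sqrt p/\sigma)^\tau\le2^{-\tau}$. Integration over $\beta$ completes the proof. □

**Theorem 3.1** *Let $N\ge2$ and $k\ge102(N-1)$. There is an assignment problem with $k$ objectives, 0–1 costs and order at most $k^2$ that has exactly $N$ Pareto optimal assignments, has $N$ efficient extreme points, and satisfies*
$$\kappa\ge2^{(N-1)^{1/3}k^{2/3}/66}.$$

*Proof* We first show that $\kappa\ge2^\tau$ for $\mathrm{AP}(G)$. Suppose that $\mathcal U$ is a dual cover with $|\mathcal U|<2^\tau$. For each $T$ of size $\sigma$, some $R(U)$ with $U\in\mathcal U$ contains more than a fraction $2^{-\tau}$ of $\Gamma_T$. By Lemma 3.4, $L^U$ fits $T$ with at least $2\tau$ coupled indices. Lemma 3.1 now gives
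$$\binom q\sigma\le|\mathcal U|\binom q{\sigma-\tau}.$$
By (2), $|\mathcal U|\ge2^\tau$, a contradiction.

It remains to choose the parameters. Put $g=N-1$. We have
$$k_0\le2gp+3(32gp^{3/2}+1)+1\le102\,gp^{3/2}.$$
Choose the largest admissible $p$ with $102\,gp^{3/2}\le k$, and append $k-k_0$ zero objectives. The next admissible value is $2p+1\le3p$. Hence
$$\tau=gp>\frac g3\Big(\frac k{102g}\Big)^{2/3}\ge\frac{g^{1/3}k^{2/3}}{66}.$$
The order $1+g+\tau q$ is at most $k^2$, and Lemma 3.3 gives the remaining claims. □

For $g=1$, the order is $n=2+pq=\Theta(p^{5/2})$. Together with Lemma 2.1, this gives the following.

**Corollary 3.1** *There is a family of assignment problems of order $n$, with $k=\Theta(n^{3/5})$ objectives, 0–1 costs and two Pareto optimal assignments, on which every run as in Lemma 2.1 has $2^{\Omega(n^{2/5})}$ leaves.*

## 4 An Example with Matching Bounds

Outside the class of assignment problems, Lemma 3.1 determines the order of $\log\kappa$ for $N=2$. Let $k=2p$ and consider the vertex cover problem of the complete bipartite graph, with one objective for each node:
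$$\text{(VC)}\qquad\min\ (x_1,\dots,x_p,x'_1,\dots,x'_p)\quad\text{s.t.}\quad x_i+x'_j\ge1\ \ (i,j\in[p]),\quad x,x'\ge0 .$$
Surplus variables bring it into standard form, and its matrix is totally unimodular.

For a feasible point, put $\mu=\min\{1,x_1,\dots,x_p\}$. Then $x\ge\mu\mathbf 1$ and $x'\ge(1-\mu)\mathbf 1$. Hence the only extreme points are $(\mathbf 1,0)$ and $(0,\mathbf 1)$, and $N=2$.

For $\lambda=(\alpha,\beta)$, the dual problem is
$$\max\ \sum_{i,j}u_{ij}\quad\text{s.t.}\quad\sum_ju_{ij}\le\alpha_i,\quad\sum_iu_{ij}\le\beta_j,\quad u\ge0 .$$
Its value is $h(\lambda)=\min\{\sum_i\alpha_i,\sum_j\beta_j\}$.

For $0<\rho\le1$, let $\kappa_\rho$ be the least number of matrices such that, for every $\lambda\ge0$, one of the vectors $U\lambda$ is dual feasible with value at least $\rho h(\lambda)$. Thus $\kappa_1=\kappa$.

**Theorem 4.1** *For (VC) with $p\ge3$ and $0<\rho\le1$,*
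$$\frac{2^{\rho k/24}}{4k}\le\kappa_\rho\le k^2\,2^{2\rho k}.$$

*Proof* For the lower bound, we apply Lemma 3.1 with $W=\mathbb R^k$, $W_0=\{0\}$ and one index for each node. Given $U$, let $L_v$ map $\lambda$ to the entries of $u=U\lambda$ on the edges at node $v$.

Put $\sigma=\lfloor p/3\rfloor$, and let $T$ consist of $\sigma$ nodes from each side. Consider the box of weights with $1\le\lambda_v\le2$ on $T$ and $\lambda_v=0$ elsewhere. On this box, $h\ge\sigma$. Some matrix $U$ of the family is feasible, with value at least $\rho\sigma$, on a subset of the box of positive volume. Feasibility forces $L_v=0$ there for $v\notin T$, so $L$ fits $T$.

Consider an edge with both ends in $T$, neither of them coupled. By (1), its entry $u_{ij}$ is a multiple of $\alpha_i$ and also a multiple of $\beta_j$ on $W_T$. It therefore vanishes on $W_T$. So do the entries of edges with an end outside $T$.

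Thus every edge with a nonzero entry meets the set $E$ of coupled nodes. Dual feasibility gives
$$\rho\sigma\le\sum_{v\in E}\lambda_v\le2|E|.$$
Put $t=\lfloor\rho\sigma/4\rfloor$, so that $|E|\ge2t$. There are $\binom p\sigma^2$ choices of $T$. This number is the largest of the $2\sigma+1$ terms in Vandermonde's identity for $\binom{2p}{2\sigma}$. Lemma 3.1 and (2) yield
$$\kappa_\rho\ge\frac1{2\sigma+1}\binom{2p}{2\sigma}\Big/\binom{2p}{2\sigma-t}\ge\frac{2^t}{k}\ge\frac{2^{\rho k/24}}{4k}.$$

For the upper bound, let $g=\min\{p,\lfloor1/\rho\rfloor\}$. Split each side into $g$ nonempty groups of size at most $\lceil p/g\rceil\le\rho k+1$. One group from each side defines a smaller problem of the same kind, again with $N=2$. By Theorem 2.1, it has a dual cover of size at most $2^{2\rho k+1}$. Extend these matrices by zeros, for all $g^2\le k^2/4$ pairs of groups. For any $\lambda$, the heaviest groups of the two sides give a value of at least $h(\lambda)/g\ge\rho h(\lambda)$. □

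In particular, polynomially many affine maps can guarantee only a fraction $O(\log k/k)$ of the optimal value. Taking $\rho=1$ and using Theorem 2.1, we obtain the following.

**Corollary 4.1** *The largest value of $\kappa$ among problems with $k$ objectives and two efficient extreme points is $2^{\Theta(k)}$.*

## 5 Special Cases: Few Objectives and Elimination by Convexity

It is observed in [1] that, if two solved regions have a common optimal solution, all weights in their convex hull may be discarded. No affine dual solution is produced for those weights, so Lemma 2.1 does not apply.

Call a finite set $\mathcal U$ of matrices *generating* if, for every $\lambda\in\Lambda$, the point $(\lambda,h(\lambda))$ lies in
$$\operatorname{conv}\Big\{(\mu,h(\mu)):\mu\in\Lambda\cap\bigcup_{U\in\mathcal U}R(U)\Big\}.\tag{6}$$
Every dual cover is generating. The function $h$ is linear on the convex hull of weights with a common optimal solution, and the set (6) is compact. By induction over the eliminations, the matrices at the solved leaves of a terminating run on $\Lambda$ or $\Lambda^0$ are generating even when this rule is used.

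It is well known that the cells can have on the order of $N^{\lfloor k/2\rfloor}$ vertices. This alone gives no lower bound, because one matrix may be optimal at many vertices. The next construction prevents this.

**Theorem 5.1** *Let $k\ge4$, $g=\lfloor k/2\rfloor$ and $\ell\ge1$. There is an assignment problem with $k$ objectives, order at most $3g\ell$, costs in $\{0,\dots,\ell\}$ and $N=g(\ell+1)$ for which every generating set has at least $(\ell/4)^g$ elements.*

*Proof* Denote the weights by $\alpha_a,\beta_a$ for $a\in[g]$. If $k$ is odd, append a zero objective.

For each $a$, construct a *route* with nodes $o=v_{a0},v_{a1},\dots,v_{a\ell}=d$. Distinct routes share only $o$ and $d$. Join $v_{a,i-1}$ to $v_{ai}$ by two directed paths, each through a new node. Their first arcs have weighted costs $\alpha_a$ and $i\beta_a$, respectively, and their second arcs have cost zero. Take $M=\ell$. The network is acyclic, Lemma 3.2 applies, and the order is $3g\ell-g+1$.

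The shortest path on route $a$ has length
$$f(\alpha_a,\beta_a)=\sum_{i=1}^\ell\min\{\alpha_a,i\beta_a\}.$$
The undominated paths on this route use the second alternative in exactly the first $i$ links, where $0\le i\le\ell$. Their costs in the two objectives of the route are $(\ell-i,\ i(i+1)/2)$. These points form a strictly convex chain, and different routes use different objectives. Hence $N=g(\ell+1)$.

For $I=(i_1,\dots,i_g)\in[\ell]^g$, define the weight $\lambda^I$ by
$$\beta_a=1/f(i_a,1),\qquad\alpha_a=i_a\beta_a ,$$
with weight zero on the appended objective. Every route then has shortest length one.

We claim that a generating set contains a matrix $U$ with $\lambda^I\in R(U)$. Normalize $\lambda^I$, and write the corresponding point of the graph of $h$ as a convex combination as in (6), with positive coefficients. Every path that is optimal for $\lambda^I$ is then optimal for each weight $\mu$ in the combination. The tie in link $i_a$ forces $\alpha_a=i_a\beta_a$ at $\mu$. The ties between routes force $\beta_af(i_a,1)$ to be independent of $a$. The appended objective has weight zero by nonnegativity. So $\mu$ is proportional to $\lambda^I$, which proves the claim.

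Now fix $U$, compute $\pi$ from $U\lambda$, and define the linear functions
$$\delta_{a0}=0,\qquad\delta_{ai}=\pi(v_{ai})-\pi(v_{a,i-1})\ \ (i\in[\ell]),\qquad\delta_{a,\ell+1}=\alpha_a .$$
Suppose that $\lambda^I\in R(U)$. Since $g\ge2$, each inner node is avoided by a shortest path. By (3), $\delta_{ai}\le\min\{\alpha_a,i\beta_a\}$ for $i\in[\ell]$. Both sides sum to one along a route, so equality holds. Thus
$$\delta_{ai}(\lambda^I)=\beta_a\min\{i_a,i\},\qquad0\le i\le\ell+1 .$$
Consequently, for $i\in[\ell]$,
$$f(i,1)\,\big(2\delta_{ai}-\delta_{a,i-1}-\delta_{a,i+1}\big)(\lambda^I)=\begin{cases}1,&i=i_a,\\0,&i\ne i_a.\end{cases}$$

The left-hand sides define a linear map from $\mathbb R^{2g}$ to $\mathbb R^{g\ell}$ that depends only on $U$. It sends the weights $\lambda^I\in R(U)$ to distinct 0–1 vectors. A subspace of dimension at most $2g$ projects injectively onto at most $2g$ coordinates, so it contains at most $4^g$ such vectors (an observation of Odlyzko [15]). Each matrix therefore serves at most $4^g$ of the $\ell^g$ weights $\lambda^I$. □

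**Corollary 5.1** *Fix $k\ge2$. Among problems with at most $N$ efficient extreme points, the largest value of $\kappa$ is $\Theta(N^{\lfloor k/2\rfloor})$. The same holds for the least size of a generating set. Assignment problems of order $O(N)$ attain both bounds.*

*Proof* The upper bound is Theorem 2.1. For $k\ge4$, use Theorem 5.1.

For $k=2,3$, use a single route, which has $N=\ell+1$. The argument for the claim above shows that a generating set must serve all $\ell$ weights $\lambda^I$. If $U$ serves $\lambda^I$, then $b^TU\lambda=f(\alpha_1,\beta_1)$ at that weight. The concave function $i\mapsto f(i,1)$ has strictly decreasing increments on $[\ell]$, so an affine function agrees with it at no more than two of these points. Hence at least $\ell/2$ matrices are needed. □

With $\ell=8$, Theorem 5.1 gives problems of order at most $12k$, with $N\le9k/2$, that need $2^{\lfloor k/2\rfloor}$ solved leaves. So when $k$ is part of the input, the algorithm of [1] is not polynomial in the input size and $N$, even with elimination by convexity.

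## 6 Concluding Remarks

The number of efficient extreme points does not by itself explain the size of a primal-dual branching tree. When the number of objectives grows, two Pareto optimal assignments can already force superpolynomially many affine dual solutions. For a fixed number of objectives, the smallest possible output is linear in $N$ for $k\le3$, the range tested in [1], and can be quadratic for $k=4$.

These bounds concern the form of the output and the given formulation. They do not make the efficient points hard to find. For $N=2$, the cells have at most $k+k^2/4$ vertices. One can store optimal dual solutions at these vertices and form a suitable convex combination when a weight is queried. Theorems 3.1 and 4.1 show that this implicit description can be far smaller than every piecewise affine one.

One gap remains. For assignment problems with two efficient extreme points and order polynomial in $k$, we have shown that the worst case of $\log\kappa$ lies between $\Omega(k^{2/3})$ and $k-1$. We do not know its exact order.

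## References

1. Ehrgott, M., Puerto, J., Rodríguez-Chía, A.M.: Primal-dual simplex method for multiobjective linear programming. J. Optim. Theory Appl. **134**, 483–497 (2007)
2. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19**, 213–219 (1980)
3. Carstensen, P.J.: Complexity of some parametric integer and network programming problems. Math. Program. **26**, 64–75 (1983)
4. Ruhe, G.: Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh. Z. Oper. Res. **32**, 9–27 (1988)
5. Michini, C., Wang, Y.: Polyhedral structures for parametric linear programs. arXiv:2612.23316 (2026)
6. Ehrgott, M., Löhne, A., Shao, L.: A dual variant of Benson's "outer approximation algorithm" for multiple objective linear programming. J. Glob. Optim. **52**, 757–778 (2012)
7. Bökler, F., Mutzel, P.: Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. In: Algorithms – ESA 2015. Lecture Notes in Computer Science, vol. 9294, pp. 288–299. Springer, Berlin (2015)
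8. Nemesch, L., Ruzika, S., Thielen, C., Wittmann, A.: Approximation algorithms for right-hand-side parametric linear programming problems. arXiv:2611.09378 (2026)
9. De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer, Berlin (2010)
10. Bertsimas, D., Goyal, V.: On the power and limitations of affine policies in two-stage adaptive optimization. Math. Program. **134**, 491–531 (2012)
11. Cimatti, A., Micheli, A., Roveri, M.: An SMT-based approach to weak controllability for disjunctive temporal problems with uncertainty. Artif. Intell. **224**, 1–27 (2015)
12. El Housni, O., Goyal, V.: Piecewise static policies for two-stage adjustable robust linear optimization. Math. Program. **169**, 649–665 (2018)
13. Isermann, H.: On some relations between a dual pair of multiple objective linear programs. Z. Oper. Res. **22**, 33–41 (1978)
14. Billera, L.J., Ehrenborg, R.: Monotonicity of the cd-index for polytopes. Math. Z. **233**, 421–441 (2000)
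15. Odlyzko, A.M.: On subspaces spanned by random selections of ±1 vectors. J. Comb. Theory Ser. A **47**, 124–133 (1988)
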